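# A short proof of the deviation bound for off-policy slate evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the finite-sample guarantee of Swaminathan et al. for the pseudoinverse estimator, which evaluates a slate policy from logged data. We study the scalar weight that the estimator places on each reward. This weight is an additive function of the slate, and it converts logging expectations of additive functions into target expectations. Applying this identity to the reward gives unbiasedness, and applying it to the weight itself bounds the variance. We obtain the original deviation bound under the original assumptions, with a smaller lower-order term. The same identity and a symmetry argument give the $O(\ell m)$ sample complexity for rankings and Cartesian products, with the original constants and without computing a pseudoinverse or an eigenvalue.

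## 1 Introduction

A search engine or recommender typically shows a list of items, called a *slate*, and records one reward for the whole list. *Off-policy evaluation* asks how well a new policy would perform, given only the logs of an old one. With $\ell$ positions and $m$ candidate items, inverse propensity scoring (IPS) can need a number of samples exponential in $\ell$.

Swaminathan et al. [11] showed that this cost can be avoided when expected rewards are additive over positions. Their main theorem bounds the error of the *pseudoinverse estimator* (PI) in terms of the overlap between the two policies. Its corollary shows that the sample size need only grow as $\ell m/\varepsilon$ when the logging policy explores uniformly with probability $\varepsilon$.

Their proof treats PI as a regression method. It identifies the part of the unknown reward vector that least squares recovers, deduces unbiasedness, and computes the variance separately. The corollary then takes several pages of matrix analysis.

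We work with functions on slates instead, and make three contributions:

1. **A proof of the main theorem from one identity.** The mean and the variance of PI are controlled by two substitutions into Eq. (2) below. The only property of the pseudoinverse that we use is $\Gamma\Gamma^\dagger\Gamma=\Gamma$.
2. **A proof of the corollary without matrices.** The same identity shows that the largest absolute weight $M$ satisfies $M^2\le(d/\varepsilon)M$, where $d\le \ell m$ is the dimension of the space of additive functions. This handles products, partial rankings and full rankings together.
3. **Direct checks of the closed forms.** The identity characterizes the weight, so each explicit form of PI in the main text of [11] can be verified in a few lines.

The proofs use no lemma of [11], and the concentration step is proved in full.

**Related work.** The ingredients are classical. Our contribution is to combine them so that the matrix analysis of [11] becomes unnecessary.

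Eq. (2) says that the PI weight is a Riesz representer. Harshaw et al. [5] use such representers to construct unbiased estimators for general experiments. Li and Jiang [8] use an empirical version of the identity, and express coverage as the second moment of the weights. Their estimator and bound differ from those considered here. For PI itself, Vlassis et al. [12] give a succinct proof of unbiasedness when the logging policy is a product distribution, which excludes rankings. Su et al. [10] study a doubly robust variant, and Eichhorn et al. [4] study a version for network experiments. We know of no later proof of the full theorem and corollary of [11].

Weight bounds of order $d/\varepsilon$ are familiar in linear bandits, where the exploration distribution comes from John's theorem or from an optimal design [2, 7]. Uniform exploration is analyzed through eigenvalues in [3, 11]. Our substitute, Lemma 1, is a finite version of the standard Nikolskii inequality on a homogeneous space (see, e.g., [9]). In the language of Kiefer and Wolfowitz [6], it says that the uniform design is optimal. Finally, our concentration step is the textbook proof of Bernstein's inequality with uncentered moments [1, Sec. 2.8], which accounts for the improved lower-order term.

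## 2 Setting and notation

We keep the model of [11]. A round has three steps:

1. A context $x$ is drawn from a distribution $D$.
2. A policy $\pi(\cdot\mid x)$ draws a slate $\mathbf s=(s_1,\dots,s_\ell)$ from a set $S(x)\subseteq A_1(x)\times\dots\times A_\ell(x)$. Here $|A_j(x)|=m_j$ is finite, and $m=\max_j m_j$.
3. A reward $r\in[-1,1]$ is drawn from a law that depends only on $(x,\mathbf s)$ and has mean $V(x,\mathbf s)$.

We write $\mathbb E_\pi$ for expectation over a round played by $\pi$. The *value* of the policy is $V(\pi)=\mathbb E_\pi[r]$.

**Example 1 (Cartesian product).** Every combination of actions is allowed, so $S(x)=\prod_j A_j(x)$.

**Example 2 (Ranking).** All slots share one set $A(x)$ of $m\ge\ell$ items, and $S(x)$ consists of the lists of $\ell$ distinct items.

### 2.1 Off-policy evaluation

We observe $n$ independent rounds $(x_i,\mathbf s_i,r_i)$ played by a known *logging policy* $\mu$. The goal is to estimate $V(\pi)$ for a given *target policy* $\pi$.

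## 3 Our approach

Let $\mathbf 1_{\mathbf s}\in\{0,1\}^{\ell m}$ indicate the slot-action pairs $(j,s_j)$ that occur in $\mathbf s$. Call a function $f:S(x)\to\mathbb R$ *additive* if $f(\mathbf s)=\mathbf 1_{\mathbf s}^T\mathbf v=\sum_j v(j,s_j)$ for some vector $\mathbf v$. The additive functions form a vector space $\mathcal F_x$, which contains the constants. The two assumptions of [11] read as follows.

**Assumption 1 (Linearity).** For every $x$, the function $V(x,\cdot)$ is additive.

**Assumption 2 (Absolute continuity).** For $D$-almost every $x$, we have $\operatorname{supp}\pi(\cdot\mid x)\subseteq\operatorname{supp}\mu(\cdot\mid x)$.

### 3.1 The pseudoinverse estimator

Let $\Gamma_{\mu,x}=\mathbb E_\mu[\mathbf 1_{\mathbf s}\mathbf 1_{\mathbf s}^T\mid x]$ and $\mathbf q_{\pi,x}=\mathbb E_\pi[\mathbf 1_{\mathbf s}\mid x]$, and let $\dagger$ denote the Moore–Penrose pseudoinverse. The estimator of [11] is

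$$
\hat V_{\rm PI}(\pi)=\frac1n\sum_{i=1}^n r_i\,w_{x_i}(\mathbf s_i),
\qquad
w_x(\mathbf s)=\mathbf q_{\pi,x}^T\Gamma_{\mu,x}^\dagger\mathbf 1_{\mathbf s}. \tag{1}
$$

Note that the weight $w_x$ is itself additive. Appendix A shows that, on additive functions, it acts exactly like the IPS weight $\pi/\mu$.

**Proposition 1.** *At every context $x$ where the inclusion in Assumption 2 holds,*

$$
\mathbb E_\mu[w_x(\mathbf s)f(\mathbf s)\mid x]=\mathbb E_\pi[f(\mathbf s)\mid x]
\qquad\text{for all } f\in\mathcal F_x. \tag{2}
$$

*In particular, PI is unbiased under Assumptions 1 and 2.*

The identity also gives the closed forms found in [11]. We check them in Appendix C, but the error bounds do not depend on them.

### 3.2 Deviation analysis

The two overlap parameters of [11] are the mean of the weight under $\pi$ and its largest absolute value under $\mu$:

$$
\sigma^2=\mathbb E_{x\sim D}\bigl[\mathbf q_{\pi,x}^T\Gamma_{\mu,x}^\dagger\mathbf q_{\pi,x}\bigr]=\mathbb E_\pi[w_x(\mathbf s)],
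\qquad
\rho=\sup_x\ \max_{\mathbf s:\,\mu(\mathbf s\mid x)>0}|w_x(\mathbf s)|. \tag{3}
$$

We prove the main result in Appendix B.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\bigl|\hat V_{\rm PI}(\pi)-V(\pi)\bigr|\le\sqrt{\frac{2\sigma^2\ln(2/\delta)}{n}}+\frac{\rho\ln(2/\delta)}{3n}.
$$

Theorem 1 of [11] is the same statement with $2(\rho+1)$ in place of $\rho$, so it follows immediately.

To make the bound explicit, let $\nu(\cdot\mid x)$ be uniform on $S(x)$. For $\varepsilon\in(0,1]$, call $\mu$ *$\varepsilon$-uniform* if $\mu=(1-\varepsilon)\mu'+\varepsilon\nu$ for some policy $\mu'$. Such a policy always satisfies Assumption 2. In Examples 1 and 2, the dimension $d=\dim\mathcal F_x$ does not depend on $x$, and Appendix D proves the following.

**Corollary 1.** *In Example 1 or 2, suppose that Assumption 1 holds and $\mu$ is $\varepsilon$-uniform. Then, for every target policy,*

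$$
\sigma^2\le\rho\le d/\varepsilon .
$$

*Here $d\le\ell(m-1)+1$, and $d\le(m-1)^2+1$ for rankings with $\ell=m$. Consequently, at any fixed confidence level,*

$$
\bigl|\hat V_{\rm PI}(\pi)-V(\pi)\bigr|=O\Bigl(\sqrt{\ell m/(\varepsilon n)}\Bigr).
$$

These are the constants that [11] obtains from explicit pseudoinverses.

## 4 Discussion

The table shows what replaces each step of the original analysis.

| Step | In [11] | Here |
|---|---|---|
| Unbiasedness | Recover the projected reward vector by comparing two null spaces | Eq. (2) with $f=V(x,\cdot)$ |
| Variance | A separate matrix calculation | Eq. (2) with $f=w_x$ |
| Concentration | Center the terms and cite Bernstein's inequality | Bernstein's argument, without centering |
| Uniform logging on products | Schur complements and blockwise pseudoinverses | Lemma 1 |
| Uniform logging on rankings | A Kronecker eigendecomposition, with two cases | Lemma 1 |
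| Bounds on $\sigma^2$ and $\rho$ for $\varepsilon$-uniform logging | An auxiliary norm and a comparison of pseudoinverses via matrix square roots | The single line (5) |

For the theorem, the concentration mechanism is unchanged, and the saving is that one identity supplies both moments. The saving is largest for the corollary, where the matrix calculations disappear.

The argument also applies to rewards that decompose over $k$-tuples of slots, an extension suggested in [11]. Replace $\mathbf 1_{\mathbf s}$ by the vector indicating which actions occupy each set of $k$ slots. Proposition 1 and Theorem 1 use nothing about the form of the features, and Lemma 1 uses only that $\mathcal F_x$ is preserved when actions are renamed. In both examples, $\varepsilon$-uniform logging therefore gives $\sigma^2\le\rho\le\binom{\ell}{k}m^k/\varepsilon$. We do not prove a matching lower bound.

## Appendix A. Proof of Proposition 1

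Fix $x$ and drop it from the notation. Write $f(\mathbf s)=\mathbf 1_{\mathbf s}^T\mathbf v$ and set $\mathbf u=\mathbf v-\Gamma^\dagger\Gamma\mathbf v$. By the definitions of $\mathbf q$, $\Gamma$ and $w$,

$$
\mathbb E_\pi[f]-\mathbb E_\mu[wf]=\mathbf q^T\mathbf v-\mathbf q^T\Gamma^\dagger\Gamma\mathbf v=\mathbb E_\pi[\mathbf 1_{\mathbf s}^T\mathbf u].
$$

Since $\Gamma\Gamma^\dagger\Gamma=\Gamma$, we have $\mathbb E_\mu[(\mathbf 1_{\mathbf s}^T\mathbf u)^2]=\mathbf u^T\Gamma\mathbf u=0$. Thus $\mathbf 1_{\mathbf s}^T\mathbf u$ vanishes on the support of $\mu$, and hence on that of $\pi$. This proves (2).

Taking $f=V(x,\cdot)$ and averaging over $x$ gives $\mathbb E_\mu[r\,w_x(\mathbf s)]=V(\pi)$, so PI is unbiased. ∎

## Appendix B. Proof of Theorem 1

The estimator averages $n$ independent copies of $Y=r\,w_x(\mathbf s)$. We have $|Y|\le\rho$ by definition, and $\mathbb E_\mu[Y]=V(\pi)$ by Proposition 1. Taking $f=w_x$ in (2) and averaging over $x$ gives

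$$
\mathbb E_\mu[Y^2]\le\mathbb E_\mu[w_x(\mathbf s)^2]=\mathbb E_\pi[w_x(\mathbf s)]=\sigma^2 .
$$

The theorem is now Bernstein's inequality for $Y$, which we prove for completeness.

We may assume $\rho<\infty$ and $\sigma>0$, since otherwise the bound is vacuous or $Y=0$ almost surely. For $t>0$, let $\lambda=1/(t+\rho/3)$, so that $1-\lambda\rho/3=\lambda t$. For $k\ge2$ we have $\mathbb E_\mu|Y|^k\le\sigma^2\rho^{k-2}$ and $k!\ge2\cdot3^{k-2}$. Therefore

$$
\mathbb E_\mu[e^{\lambda Y}]
\le 1+\lambda V(\pi)+\frac{\lambda^2\sigma^2}{2}\sum_{k\ge2}\Bigl(\frac{\lambda\rho}{3}\Bigr)^{k-2}
\le\exp\Bigl(\lambda V(\pi)+\frac{\lambda\sigma^2}{2t}\Bigr).
$$

Let $L=\ln(2/\delta)$. By independence and Markov's inequality applied to $e^{n\lambda\hat V_{\rm PI}(\pi)}$, with probability at least $1-\delta/2$,

$$
\hat V_{\rm PI}(\pi)-V(\pi)\le\frac{\sigma^2}{2t}+\frac{L}{n\lambda}
=\frac{\sigma^2}{2t}+\frac{tL}{n}+\frac{\rho L}{3n}.
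$$

For $t=\sigma\sqrt{n/(2L)}$, the right side is the claimed bound. The same argument for $-Y$ and a union bound finish the proof. ∎

## Appendix C. Closed forms of the weight

Fix $x$ as in Proposition 1 and drop it from the notation. If another additive function $w'$ satisfies (2), then taking $f=w-w'$ gives $\mathbb E_\mu[(w-w')^2]=0$. Hence $w=w'$ on the support of $\mu$.

It is enough to test (2) on the indicators $\mathbf 1\{s_k=a\}$, since they span $\mathcal F$. Writing $\pi_k$ and $\mu_k$ for the marginals of slot $k$, the test is

$$
\mathbb E_\mu[w'\mid s_k=a]=\pi_k(a)/\mu_k(a)\qquad\text{whenever }\mu_k(a)>0. \tag{4}
$$

**Equal policies.** If $\pi=\mu$, then $w'=1$ satisfies (4). So PI is the average reward, and $\sigma^2=\rho=1$.

**Product logging.** In Example 1, let $\mu$ be a product distribution with full support, and take

$$
w'(\mathbf s)=1+\sum_j\Bigl(\frac{\pi_j(s_j)}{\mu_j(s_j)}-1\Bigr).
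$$

The summands are independent and have mean zero, so (4) holds (compare [12]).

**Full rankings.** In Example 2, let $\ell=m\ge2$ and $\mu=\nu$, and take

$$
w'(\mathbf s)=(m-1)\sum_j\pi_j(s_j)-m+2 .
$$

Given $s_k=a$, each other slot is uniform on the remaining $m-1$ items. Since $\sum_j\pi_j(a)=1$,

$$
\mathbb E_\nu[w'\mid s_k=a]=(m-1)\pi_k(a)+\sum_{j\ne k}\bigl(1-\pi_j(a)\bigr)-m+2=m\,\pi_k(a),
$$

which is (4).

## Appendix D. Proof of Corollary 1

Again fix $x$ and drop it from the notation.

**Lemma 1.** *In Examples 1 and 2, every $f\in\mathcal F$ satisfies $\max_{\mathbf s}f(\mathbf s)^2\le d\,\mathbb E_\nu[f^2]$.*

*Proof.* Let $e_1,\dots,e_d$ be an orthonormal basis of $\mathcal F$ in $L^2(\nu)$. By the Cauchy–Schwarz inequality and its equality case,

$$
K(\mathbf s):=\max\bigl\{f(\mathbf s)^2:\ f\in\mathcal F,\ \mathbb E_\nu[f^2]=1\bigr\}=\sum_{k=1}^d e_k(\mathbf s)^2 .
$$

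Any slate can be carried to any other by renaming actions, using one permutation per slot in Example 1 and one common permutation in Example 2. Renaming preserves both $\mathcal F$ and $\nu$, so the first expression shows that $K$ is constant. The second shows that $\mathbb E_\nu[K]=d$. Hence $K\equiv d$. ∎

*Proof of Corollary 1.* Let $M=\max_{\mathbf s}|w(\mathbf s)|$. Apply Lemma 1, then the inequality $\mu\ge\varepsilon\nu$, then (2) with $f=w$:

$$
M^2\le d\,\mathbb E_\nu[w^2]\le\frac d\varepsilon\,\mathbb E_\mu[w^2]=\frac d\varepsilon\,\mathbb E_\pi[w]\le\frac d\varepsilon\,M. \tag{5}
$$

Thus $\mathbb E_\pi[w]\le M\le d/\varepsilon$ at every context, and (3) gives $\sigma^2\le\rho\le d/\varepsilon$.

To bound $d$, note that the indicators $\mathbf 1\{s_j=a\}$ for a given slot sum to one. So $\mathcal F$ is spanned by the constant function and at most $m-1$ indicators per slot, and $d\le\ell(m-1)+1\le\ell m$. In a full ranking, the last slot can be omitted because $\mathbf 1\{s_m=a\}=1-\sum_{j<m}\mathbf 1\{s_j=a\}$. This gives $d\le(m-1)^2+1$.

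Finally, let $z=\ell m\ln(2/\delta)/(\varepsilon n)$. When $z\le1$, Theorem 1 bounds the error by $\sqrt{2z}+z/3\le2\sqrt z$ with probability at least $1-\delta$. For smaller $n$, recall from Appendix B that PI is unbiased with variance at most $\sigma^2/n$. Chebyshev's inequality then bounds the error by $\sqrt{\ell m/(\varepsilon n\delta)}$ with probability at least $1-\delta$. For fixed $\delta$, both bounds are $O\bigl(\sqrt{\ell m/(\varepsilon n)}\bigr)$. ∎
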